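# Dimension-Free Regret in Gradient Exploration for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank algorithms in the Dueling Bandit Gradient Descent (DBGD) family explore a space of $d$ features, although a user examines only $m\ll d$ documents per query. Wang et al. (SIGIR 2019) projected each update onto the span of the examined documents and stated a regret bound of $O(m^{1/2}T^{3/4})$. Their argument treats this span as independent of the interaction that produced it. Even when it is independent, their algorithm has linear regret in high dimension.

We determine the best possible dimension-free regret, up to powers of $\log T$. It is $m^{1/2}T^{3/4}$ if the examined documents are fixed before the duel. It is $m^{1/3}T^{5/6}$ if they may depend on the rankers and the outcome, and come from polynomially many candidates. For a general number $s\ge T$ of candidates it is
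$$\min\{m^{1/3}(\log s)^{1/6}T^{5/6},\ m^{1/4}T^{7/8}\}.$$
One polynomial-time algorithm attains all these rates. It uses past document spaces to decide where to explore.

## 1 Introduction

DBGD [1] learns a linear ranker from interleaved comparisons. It perturbs the current ranker at random and moves toward the perturbation if the user prefers it. Its regret bound is $O(\sqrt d\,T^{3/4})$, which says nothing once the number of features exceeds $\sqrt T$.

Wang et al. [2] observed that a comparison depends only on the few documents that the user examines. They concluded that the gradient lies in the span of these documents, which they called the *document space*. Their Document Space Projection (DSP) projects the winning direction onto this span after the comparison. The goal was regret governed by the number $m$ of examined documents, however many features there are.

Two obstacles stand in the way. First, the document space is revealed only after the perturbation has been chosen. A uniform perturbation in high dimension barely changes any document's score, and projecting it afterwards cannot recover the missing signal. Second, examination is *endogenous*. The rankers determine which documents are displayed, and DSP infers the examined ones from the same clicks that decide the duel. The projection is therefore correlated with both the perturbation and the outcome. The analysis in [2] accounts for neither obstacle, so it leaves open whether dimension-free regret is possible at all.

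We show that it is possible, and we find the optimal rates.

| Examined documents | Minimax regret | Rounds for average regret $\epsilon$ |
|---|---|---|
| Fixed before the duel | $\tilde\Theta(m^{1/2}T^{3/4})$ | $\tilde\Theta(m^2/\epsilon^4)$ |
| Endogenous, $\mathrm{poly}(T)$ candidates | $\tilde\Theta(m^{1/3}T^{5/6})$ | $\tilde\Theta(m^2/\epsilon^6)$ |
| Endogenous, arbitrary candidates | $\tilde\Theta(m^{1/4}T^{7/8})$ | $\tilde\Theta(m^2/\epsilon^8)$ |

The rate stated in [2] is thus the optimal rate of an idealized problem. Under general endogenous examination, no algorithm attains it.

Our algorithm explores a direction according to how often that direction has appeared in past document spaces. This biases the gradient estimate. However, a direction can contribute bias only in rounds where it is examined, and each such round increases its future exploration. The total bias therefore has a deterministic bound, which holds under any dependence between examination and interaction.

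## 2 Related Work

DBGD builds on the gradient estimator of Flaxman et al. [3]. Later variants restrict exploration using reference documents [4] or past comparisons [5], without a bound on the resulting bias. Wang et al. [2] suggest generating exploratory directions from document spaces as future work, and identify bias as the difficulty.

For general convex losses, known regret bounds depend polynomially on $d$. Bakhtiari et al. [6] obtain $\tilde O(d^{3/2}\sqrt T)$ from value feedback. Lu et al. [7] treat adversarial dueling feedback. Like them, we integrate by parts before linearizing the link function.

The closest dimension-free result is by Saha et al. [8]. For losses that depend on one scalar prediction, they prove the rate $\tilde\Theta(\min\{\sqrt{dT},T^{3/4}\})$. Their learner sees the context before acting and perturbs the prediction directly. The exogenous part of our Theorem 9 is a rank-$m$ dueling version of their lower bound. Learning an exploration subspace from past or surrogate gradients is an established idea in evolution strategies [9, 10]. We know of no earlier valid dimension-free regret bound for action-dependent subspaces revealed after acting.

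We use two further ideas from the literature. Our update uses the mirror map that Bubeck et al. [11] applied to linear bandits on the ball, together with their device of exploring less near the boundary. Our last lower bound hides a signal behind another branch of a maximum, as Rajaraman and Han [12] do for stochastic convex bandits. Their instance is fixed, whereas ours moves with the posterior mean.

We keep the concave utility model of [1, 2]. Oosterhuis and de Rijke [13] show that this model cannot describe a nonconstant scale-invariant ranking metric. Our results concern the utility model, and make no claim about such metrics.

## 3 Method

Section 3.1 gives the model and the main theorem. Section 3.2 describes the algorithm. We analyze its bias in Section 3.3 and its regret in Section 3.4.

### 3.1 Problem Setup

Let $|\cdot|$ be the Euclidean norm and $\mathbb B$ the closed unit ball of $\mathbb R^d$. Round $t=1,\dots,T$ has three steps.

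1. The environment, knowing the past, chooses a concave 1-Lipschitz utility $v_t:\mathbb B\to\mathbb R$ and a set $X_t\subset\mathbb R^d$ of at most $s\ge2$ candidate documents. We allow $s=\infty$.
2. The learner sees $X_t$ and chooses rankers $w_t,w_t'\in\mathbb B$.
3. The learner observes an outcome $y_t\in\{\pm1\}$ and at most $m$ examined documents from $X_t$. Their span is $S_t$, and $\mathbf A_t$ is the orthogonal projection onto $S_t$.

Given the past and steps 1 and 2, we require
$$\Pr(y_t=1)=\sigma\big(v_t(w'_t)-v_t(w_t)\big),\tag{1}$$
$$S_t\text{ contains a supergradient of }v_t\text{ at }w_t\text{ and one at }w'_t.\tag{2}$$
Condition (2) formalizes the premise of [2] that the gradient lies in the document space. Nothing else is assumed about the joint law of $y_t$ and $S_t$, and we call this general model **endogenous**. Examination is **exogenous** if the examined documents are already chosen in step 1, although they are revealed only in step 3.

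For an example, take unit documents and let $v(w)$ be half the score margin between a relevant document and the highest-scoring irrelevant one. A supergradient at $w$ lies in the span of two documents, but the second document depends on $w$. In general no fixed low-dimensional space satisfies (2).

We drop the strong concavity assumed in [2]. The gradients of a differentiable strongly concave function fill an open set, so (2) could not hold at all rankers when $m<d$ and $s<\infty$.

The link $\sigma:[-2,2]\to[0,1]$ is nondecreasing, satisfies $\sigma(-x)=1-\sigma(x)$, and has a Lipschitz derivative with $\sigma'(0)>0$. Examples are the logistic link and the *linear link* $\sigma(x)=\frac12+\frac x4$. Put $L_\sigma=\max\sigma'$. Throughout, $c,C>0$ depend only on $\sigma$.

The regret is
$$R(T)=\max_{w^*\in\mathbb B}\ \mathbb E\sum_{t=1}^T\big(2v_t(w^*)-v_t(w_t)-v_t(w_t')\big)\le 4T.$$
The preference regret of [1, 2] sums $\sigma(v_t(w^*)-v_t(w))-\frac12$ over the played rankers. (The centering is omitted in [2].) It equals $R(T)/4$ for the linear link. For any link, it is within constant factors of $R(T)$ when all $v_t$ share the maximizer $w^*$.

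**Theorem 1.** *Let $T$ be sufficiently large, $4\le m\le\sqrt T$, and $d,s\ge T$. Up to constants and powers of $\log T$, the minimax regret is:*

*(a) $m^{1/2}T^{3/4}$ under exogenous examination, for every link;*

*(b) $m^{1/3}T^{5/6}$ under endogenous examination with $s\le T^{O(1)}$, for every link;*

*(c) $\min\{m^{1/3}(\log s)^{1/6}T^{5/6},\,m^{1/4}T^{7/8}\}$ under endogenous examination with any $s\in[T,\infty]$. Here the upper bound holds for every link and the lower bound for the linear link.*

The upper bounds are in Theorem 7. The lower bounds are in Theorems 9 and 10.

### 3.2 Dueling Bandit Gradient Descent with Document Space Exploration

Let $\Pi$ be the Euclidean projection onto $\mathbb B$.

---

**Algorithm 1: Document Space Exploration (DBGD-DSE)**

**Inputs:** $D\ge m$, $\delta\in(0,\frac12]$, $\eta>0$.

Set $\lambda=mT/D$, $\kappa=D^{-1/2}$, $V_1=0$ and $G_1=0$. For $t=1,\dots,T$:

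1. Set $M_t=V_t(V_t+\lambda I)^{-1}$, $\ \rho_t=1/(1+|G_t|)$, $\ a_t=\rho_tG_t$ and $\tau_t=\delta\sqrt{\rho_t/D}$.
2. Draw $u_t\sim N(0,I_d)$ and put $\xi_t=\tau_tM_t^{1/2}u_t$.
3. Duel $w_t=(1-\kappa)M_ta_t$ against $w'_t=\Pi(w_t+\xi_t)$. Observe $y_t$ and $S_t$.
4. In the endogenous model, set $Q_t=I$. In the exogenous model, let $Q_t$ be the orthogonal projection onto $M_t^{1/2}S_t$.
5. Set $\hat g_t=y_t\tau_t^{-1}M_t^{1/2}Q_tu_t$, $\ G_{t+1}=G_t+\eta\hat g_t$ and $V_{t+1}=V_t+\mathbf A_t$.

---

The matrix $M_t$ is close to the identity on frequently examined directions and close to zero on rare ones. Since $\operatorname{tr}V_t\le mT$,
$$0\preceq M_t\preceq I,\qquad \operatorname{tr}M_t\le D.\tag{3}$$
So $D$ acts as an effective dimension that we are free to choose.

The vector $\hat g_t$ estimates a multiple of $M_t$ times the gradient. For this reason the algorithm plays a multiple of $M_ta_t$: the estimate is then, up to scale, a gradient with respect to the internal iterate $a_t$.

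### 3.3 Bias of Gradient Estimation

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the past and on the environment's choices in step 1 of round $t$. We first bound how much of the perturbation a document space can capture.

**Lemma 2.** *We have $\mathbb E_t|\mathbf A_tM_t^{1/2}u_t|\le\beta$ for $\beta=\sqrt D$ and for $\beta=3\sqrt{m\log s}$. Under exogenous examination this also holds for $\beta=\sqrt m$.*

*Proof.* The first claim follows from (3). For a fixed projection $\mathbf A$ of rank at most $m$, the function $u\mapsto|\mathbf AM_t^{1/2}u|$ is 1-Lipschitz and has mean at most $\sqrt m$. This gives the last claim. There are at most $s^m$ possible nonzero document spaces. By Gaussian concentration, the expected maximum over them is at most $\sqrt m+\sqrt{2m\log s}\le3\sqrt{m\log s}$. ∎

Fix a valid $\beta$ and define
$$\varepsilon=(1+\delta\beta)/\sqrt D,\qquad \Delta_t=v_t(w'_t)-v_t(w_t),\qquad \mathcal I_t=\{|w_t+\xi_t|<1\}.$$
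On $\mathcal I_t$, let $g_t\in S_t$ be a supergradient of $v_t$ at $w'_t$. Off $\mathcal I_t$, let $g_t=0$. Then $|g_t|\le1$, because $w'_t$ is an interior point on $\mathcal I_t$.

**Lemma 3.** *$\Pr_t(\mathcal I_t^c)\le6\varepsilon$, $\ \mathbb E_t|\langle g_t,\xi_t\rangle|\le\varepsilon$, and $\mathbb E_t|\Delta_t|\le14\varepsilon$.*

*Proof.* Since $|a_t|=1-\rho_t$, the slack $b=1-|w_t|^2$ is at least $\max\{\kappa,\rho_t\}$. On $\mathcal I_t^c$, either $\langle w_t,\xi_t\rangle\ge b/4$ or $|\xi_t|^2\ge b/2$.

We have $\tau_t^2\le\rho_t/(4D)$. By Chebyshev's inequality, the first event has probability at most $16\tau_t^2/b^2\le4\kappa$. The second event implies $u_t^\top M_tu_t\ge2D$. By (3), this quadratic form has mean at most $D$ and variance at most $2D$, so the probability is at most $2/D\le2\kappa$. As $\kappa\le\varepsilon$, the first claim follows.

Because $g_t\in S_t$, we have $|\langle g_t,\xi_t\rangle|\le|\mathbf A_t\xi_t|$. The mean of this is at most $\tau_t\beta\le\varepsilon$.

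Finally, let $g^0$ be a supergradient at the interior point $w_t$, chosen before $u_t$ is drawn. On $\mathcal I_t$, concavity gives $\langle g_t,\xi_t\rangle\le\Delta_t\le\langle g^0,\xi_t\rangle$. Hence $\mathbb E_t|\Delta_t|\le\varepsilon+\tau_t+2\Pr_t(\mathcal I_t^c)\le14\varepsilon$. ∎

**Theorem 4.** *In both models, $\big|\mathbb E_t\hat g_t-2\sigma'(0)M_t\mathbb E_tg_t\big|\le C\varepsilon$.*

*Proof.* Define
$$F(u)=2\sigma\big(v_t(\Pi(w_t+\tau_tM_t^{1/2}u))-v_t(w_t)\big)-1.$$
This function is $2L_\sigma\tau_t$-Lipschitz, and $\mathbb E_t[y_t\mid u_t]=F(u_t)$ by (1). In both models $Q_t$ is fixed under $\mathbb E_t$. Gaussian integration by parts gives
$$\mathbb E_t\hat g_t=\tau_t^{-1}M_t^{1/2}Q_t\,\mathbb E_t\nabla F(u_t).$$
On $\mathcal I_t$, the vector $\tau_tM_t^{1/2}g_t$ is a supergradient at $u_t$ of the concave function $u\mapsto v_t(w_t+\tau_tM_t^{1/2}u)$. That function is differentiable almost everywhere. So almost surely on $\mathcal I_t$,
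$$\nabla F(u_t)=2\sigma'(\Delta_t)\,\tau_tM_t^{1/2}g_t.$$
Also $Q_tM_t^{1/2}g_t=M_t^{1/2}g_t$ in both models. Therefore $\mathbb E_t\hat g_t$ is within $2L_\sigma\Pr_t(\mathcal I_t^c)$ of $2M_t\mathbb E_t[\sigma'(\Delta_t)g_t]$. Replacing $\sigma'(\Delta_t)$ by $\sigma'(0)$ costs at most $C\,\mathbb E_t|\Delta_t|$. Lemma 3 bounds both errors. ∎

The estimate misses the component $(I-M_t)g_t$. The next lemma bounds its total effect on every sample path.

**Lemma 5.** *For every sequence of document spaces and every $w^*\in\mathbb B$,*
$$\sum_{t=1}^T|\mathbf A_t(I-M_t)w^*|\le T\sqrt{m/D}+\sqrt T.$$

*Proof.* Let $B_t=V_t+\lambda I$, so that $I-M_t=\lambda B_t^{-1}$. Write $\mathbf A_t=UU^\top$ with $U^\top U=I$. The Woodbury identity and $B_t\succeq\lambda I$ give
$$B_t^{-1}-B_{t+1}^{-1}=B_t^{-1}U(I+U^\top B_t^{-1}U)^{-1}U^\top B_t^{-1}\succeq\frac{\lambda}{\lambda+1}B_t^{-1}\mathbf A_tB_t^{-1}.$$
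The left side sums to at most $I/\lambda$. Hence $\sum_t|\mathbf A_t(I-M_t)w^*|^2\le\lambda+1$. The Cauchy–Schwarz inequality and $\lambda=mT/D$ finish the proof. ∎

### 3.4 Regret Analysis of DBGD-DSE

Let $K=m$ in the exogenous model and $K=D$ in the endogenous model.

**Lemma 6.** *Let $w^*\in\mathbb B$, $\ \bar w=(1-1/T)w^*$ and $\eta=\delta\sqrt{\log T/(DKT)}$. Then*
$$\mathbb E\sum_{t=1}^T\langle\hat g_t,\bar w-a_t\rangle\le\frac2\delta\sqrt{DKT\log T}.$$

*Proof.* By (3), the second moment of the estimate satisfies
$$\rho_t\,\mathbb E_t|\hat g_t|^2=\frac D{\delta^2}\operatorname{tr}(Q_tM_tQ_t)\le\frac{DK}{\delta^2}.\tag{4}$$
Let $\Psi(G)=|G|-\log(1+|G|)$. As a function of $|G|^2$ it is concave, with derivative $1/(2+2|G|)$. Hence
$$\Psi(G_{t+1})\le\Psi(G_t)+\eta\langle\hat g_t,a_t\rangle+\tfrac12\eta^2\rho_t|\hat g_t|^2.$$
Since $\log(1+x)\le\log T+x/T$ for $x\ge0$, we also have $\Psi(G_{T+1})\ge\langle G_{T+1},\bar w\rangle-\log T$. Summing over $t$ and using (4) bounds the expectation by $(\log T)/\eta+\eta TDK/(2\delta^2)$. ∎

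**Theorem 7.** *Let $T\ge3$. Choose $D$ and $\beta$ from the table, $\delta=\sqrt m/(2\beta)$, and $\eta$ as in Lemma 6. Then in every dimension $d$, DBGD-DSE has $R(T)\le CT\sqrt{m/D}$.*

| Model | $D$ | $\beta$ | $T\sqrt{m/D}$ |
|---|---|---|---|
| Exogenous | $(T/\log T)^{1/2}$ | $\sqrt m$ | $m^{1/2}T^{3/4}(\log T)^{1/4}$ |
| Endogenous, $s<\infty$ | $\big(\frac{mT}{\log s\log T}\big)^{1/3}$ | $3\sqrt{m\log s}$ | $m^{1/3}T^{5/6}(\log s\log T)^{1/6}$ |
| Endogenous, any $s$ | $(m^2T/\log T)^{1/4}$ | $\sqrt D$ | $m^{1/4}T^{7/8}(\log T)^{1/8}$ |

If the table gives $D<m$, every algorithm satisfies the bound.

*Proof.* Fix $w^*$. By concavity and Lemma 3,
$$\mathbb E_t[v_t(w^*)-v_t(w'_t)]\le\mathbb E_t\langle g_t,w^*-w_t-\xi_t\rangle+2\Pr\nolimits_t(\mathcal I_t^c)\le\mathbb E_t\langle g_t,w^*-w_t\rangle+13\varepsilon.$$
Decompose
$$w^*-w_t=(I-M_t)w^*+M_t(\bar w-a_t)+M_t(w^*/T+\kappa a_t).$$
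For the first term, use $g_t\in S_t$ and $|g_t|\le1$. For the second, use Theorem 4. The third has norm at most $1/T+\varepsilon$. This gives
$$\mathbb E_t[v_t(w^*)-v_t(w'_t)]\le\mathbb E_t|\mathbf A_t(I-M_t)w^*|+\frac{\mathbb E_t\langle\hat g_t,\bar w-a_t\rangle}{2\sigma'(0)}+C\varepsilon+\frac1T.$$
The regret of $w_t$ differs from that of $w'_t$ by $\Delta_t$, which Lemma 3 controls. Summing over $t$ and applying Lemmas 5 and 6,
$$R(T)\le C\Big(T\,\frac{\sqrt m+\delta\beta}{\sqrt D}+\frac{\sqrt{DKT\log T}}\delta\Big)\le C\Big(T\sqrt{\frac mD}+\beta\sqrt{\frac{DKT\log T}m}\Big).$$
In each row of the table, the last term is at most $3T\sqrt{m/D}$. ∎

*Remark.* DSP itself has no such guarantee, even under exogenous examination with $m=1$. Let the only document be $e_1$, and consider the two fixed utilities $-|\langle e_1,w\rangle\mp1|$. DSP perturbs by $\delta$ times a uniform unit vector, whose first coordinate has second moment $1/d$. In either environment, the law of the transcript is therefore within total variation $O(\delta\sqrt{T/d})$ of its law under fair coin outcomes. Every ranker's regrets in the two environments sum to at least 2. So DSP has regret $\Omega(T)$ in one of them once $d\ge C\delta^2T$.

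### 3.5 Practical Treatments of Document Space Exploration

The algorithm uses neither the link nor the unexamined candidates, and a direct implementation takes $O(d^3)$ operations per round. Its rankers lie in the span of previously examined documents, so it can also be run from inner products alone.

Condition (2) is preserved when $S_t$ is enlarged. If examination is unobserved, one can use the whole displayed list and take $m$ to be its length.

## 4 Lower Bounds

### 4.1 Construction Setup

Our instances use $D=nk\le d$ coordinates, divided into $n$ *blocks* of size $k$. Any remaining coordinates are ignored. Put $a=D^{-1/2}$. A hidden vector $\theta\in[-1,1]^D$ defines the comparator $w^*=a\theta\in\mathbb B$. Each round draws a fresh tuple $J=(j_1,\dots,j_n)$, with the $j_i$ independent and uniform in their blocks.

The following lemma lets an endogenous environment add decoy documents so that the examined set carries no information.

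**Lemma 8.** *Let $J$ be uniform on a set of size $N$. Let $y\in\{\pm1\}$ have conditional law $p(y\mid J)\in[\frac13,\frac23]$ and marginal law $p(y)$. One can draw $J'$ given $(J,y)$ so that the unordered pair $\{J,J'\}$ is independent of $y$ and distributed as two independent uniform draws.*

*Proof.* Draw $J'$ with probability
$$\frac{p(y)+p(y\mid J)-p(y\mid J')}{N\,p(y\mid J)}.$$
These numbers are nonnegative and sum to one. The triple $(J,J',y)$ has probability $(p(y)+p(y\mid J)-p(y\mid J'))/N^2$. Averaging over the two orders of $J$ and $J'$ gives $p(y)/N^2$. ∎

We apply the lemma conditionally on $\theta$, the past and the two rankers. The examined set then includes the at most $2n$ basis vectors indexed by $J\cup J'$.

### 4.2 The Cost of Endogenous Examination

**Theorem 9.** *Let $d'=\min\{d,s\}\ge m$. For every link and every learner, there is an exogenous environment with*
$$R(T)\ge c\min\{T,\ \sqrt{md'T},\ m^{1/2}T^{3/4}\},$$
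*even if the learner sees $S_t$ before the duel. If $m\ge2$, there is an endogenous environment with*
$$R(T)\ge c\min\{T,\ d'\sqrt T,\ m^{1/3}T^{5/6}\}.$$
*In both environments the utilities are i.i.d. and differentiable, and they share a maximizer.*

*Proof.* Take $\theta$ uniform on $\{\pm1\}^D$, candidates $e_1,\dots,e_D$, and
$$v_t(w)=-\frac\gamma{\sqrt n}\sum_{i=1}^n\sqrt{a^2+(w_{j_i}-a\theta_{j_i})^2},\qquad 0<\gamma\le\gamma_0:=\min\Big\{1,\frac1{12L_\sigma}\Big\}.$$
This utility is concave, $\gamma$-Lipschitz and maximized at $w^*$. All win probabilities lie in $[\frac13,\frac23]$. In the exogenous case, take $n=m$ and reveal the documents indexed by $J$. In the endogenous case, take $n=\lfloor m/2\rfloor$ and reveal those indexed by $J\cup J'$. Condition (2) holds in both cases.

Flip one sign $\theta_j$. Given $J$, the win probability is unchanged unless $j\in J$, an event of probability $1/k$. If $j\in J$, it changes by at most $\omega=4L_\sigma\gamma a/\sqrt n$. The law of the examined set does not change. For Bernoulli parameters $p,p'\in[\frac13,\frac23]$, the KL divergence is at most $\frac92(p-p')^2$. The chain rule therefore bounds the divergence between the two transcripts as follows.

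- In the exogenous case, it is at most $\frac92T\omega^2/k=72L_\sigma^2\gamma^2T/D^2$.
- In the endogenous case, Lemma 8 leaves only the marginal win probability, which changes by at most $\omega/k$. The divergence is at most $\frac92T\omega^2/k^2=72L_\sigma^2\gamma^2T/(kD^2)$.

Choose $\gamma=\gamma_0\min\{1,D/\sqrt T\}$ and $\gamma=\gamma_0\min\{1,D\sqrt{k/T}\}$, respectively. By Pinsker's inequality, the total variation distance is then at most $\frac12$.

The tuple $J$ of round $t$ is independent of $\theta$ and the past. Conditionally on it, each played ranker $w$ therefore satisfies $\Pr(\theta_jw_j\le0)\ge\frac14$ for every $j$. On this event, the square root for coordinate $j$ exceeds its minimum by at least $(\sqrt2-1)a$. The average regret over $\theta$ is thus at least
$$2T\cdot\frac\gamma{\sqrt n}\cdot\frac n4(\sqrt2-1)a\ge\frac{\gamma T}{5\sqrt k}.$$

In the exogenous case this is $c\min\{T/\sqrt k,\,n\sqrt{kT}\}$, and we take $k=\min\{\lfloor d'/n\rfloor,\lceil\sqrt T/n\rceil\}$. In the endogenous case it is $c\min\{T/\sqrt k,\,nk\sqrt T\}$, and we take $k=\min\{\lfloor d'/n\rfloor,\lceil(T/n^2)^{1/3}\rceil\}$. ∎

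*Remark.* Because the utilities share a maximizer, these bounds also hold for preference regret with the logistic link. Under exogenous examination, seeing the document space in advance improves the dimension-free rate by at most a factor of order $(\log T)^{1/4}$.

### 4.3 The Cost of Many Candidate Documents

With many candidates, an environment can find documents aligned with the learner's perturbation. We use them to make all large perturbations uninformative.

**Theorem 10.** *Let $T$ be sufficiently large, $4\le m\le\sqrt T$, $d\ge T$ and $T^2\le s\le\infty$. For the linear link and every learner, there is an endogenous environment, with utilities depending on past rounds, such that*
$$R(T)\ge c\min\Big\{m^{1/3}T^{5/6}\Big(\frac{\log s}{\log T}\Big)^{1/6},\ \frac{m^{1/4}T^{7/8}}{(\log T)^{1/8}}\Big\}.$$

We use the Brascamp–Lieb inequality [14] in the following form. If $\theta$ has density proportional to $e^{-|\theta|^2/2}$ times a log-concave function, then $\operatorname{Cov}(\theta)\preceq I$. Applying this to exponential tilts bounds the moment generating function, which gives
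$$\Pr(\langle h,\theta-\mathbb E\theta\rangle>1)\le e^{-1/(2|h|^2)}.\tag{5}$$

*Proof.* We first define a reference process in which $\theta$ is learned slowly. We then modify its utilities so that $w^*$ is a good ranker, almost without changing the feedback.

**Step 1: parameters and documents.** Put
$$n=\lfloor m/4\rfloor,\quad \ell=\sqrt{8\log T},\quad\gamma=\tfrac1{100},\quad\Lambda=\frac{T\log T}{n^2},\quad r=\big\lfloor\min\{\tfrac12\log_5s,\ \Lambda^{1/4}\}\big\rfloor\ge1.$$
Let $k$ be the least multiple of $r$ with $k^3r\ge\Lambda$. Since $r\le(\Lambda/r)^{1/3}$, we have $k\le2(\Lambda/r)^{1/3}$. In particular, $D=nk\le2(nT\log T)^{1/3}\le T/2$.

Split each block into *cells* of $r$ coordinates. In each cell, take a $\frac12$-net of the unit sphere with at most $5^r$ points, and scale it by $1/\ell$. Let $H_i$ be the union of these scaled nets over the cells of block $i$. The candidates are $e_1,\dots,e_D$ and the elements of all $H_i$. Their number is at most $D(1+5^r)\le s$.

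For $j$ in block $i$ and $b\in\{\pm1\}$, define
$$c_i(z)=\max_{h\in H_i}\langle h,z\rangle,\qquad F_{j,b}(z)=\max\big\{c_i(z)-3a,\ |z_j-2ab|-2a\big\}.$$
Each $F_{j,b}$ is convex and 1-Lipschitz, and depends only on block $i$. For every cell $E$ of that block, $c_i(z)\ge|z_E|/(2\ell)$.

**Step 2: the signs have little effect.** Put $\psi_j(z)=\frac12(F_{j,1}(z)-F_{j,-1}(z))$. We claim that for every $z$,
$$|\psi(z)|^2\le144\ell^2/r.\tag{6}$$
We always have $|\psi_j(z)|\le\min\{|z_j|,2a\}$. Moreover $\psi_j(z)=0$ if $|z_j|\le c_i(z)-3a$, because the second branch of $F_{j,b}$ is at most $|z_j|$.

Fix a cell $E$. If $|z_E|\le12\ell a$, then $\sum_{j\in E}\psi_j(z)^2\le144\ell^2a^2$. Otherwise $c_i(z)-3a\ge|z_E|/(4\ell)$. At most $16\ell^2$ coordinates of $z_E$ exceed this threshold in absolute value, so the sum is at most $64\ell^2a^2$. Adding over the $D/r$ cells proves (6).

**Step 3: the reference process.** Draw $\theta$ from $\pi_1$, the standard Gaussian conditioned on $[-1,1]^D$. Its coordinates have variance $0.29\ldots$, so $\mathbb E|\theta|^2\ge D/4$. We define distributions $\pi_t$ recursively from the transcript, and write $\bar\theta_t$ for their means.

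In round $t$, draw $J$, and then independent signs $b_i$ with means $(\theta_{j_i}-\bar\theta_{t,j_i})/2$. Set
$$v_t(w)=-\frac\gamma{\sqrt n}\sum_{i=1}^nF_{j_i,b_i}(w-a\bar\theta_t).\tag{7}$$
This utility is concave and $\gamma$-Lipschitz. Write $z=w_t-a\bar\theta_t$ and $z'=w'_t-a\bar\theta_t$, and draw $y_t$ by (1).

The examined set has two parts. The first consists of the basis vectors indexed by $J\cup J'$, where Lemma 8 is applied with the signs averaged out. The second consists of a maximizer in $c_i(z)$ and a maximizer in $c_i(z')$ for each $i$, with ties broken in a fixed order. We call these the *active* documents. At most $4n\le m$ documents are examined, and (2) holds.

For the linear link, $\mathbb E[y_t]$ is half the expected utility difference. Averaging over $J$ and the signs gives
$$\mathbb E[y_t\mid\theta,\text{past},w_t,w'_t]=q_t+\langle\alpha_t,\theta-\bar\theta_t\rangle,\qquad\alpha_t=\frac{\gamma\,(\psi(z)-\psi(z'))}{4k\sqrt n},$$
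where $q_t$ depends only on $(z,z')$ and $|q_t|\le\gamma$. Define
$$\pi_{t+1}(\theta)\propto\pi_t(\theta)\big(1+y_tq_t+y_t\langle\alpha_t,\theta-\bar\theta_t\rangle\big).\tag{8}$$
The active documents are functions of $(z,z')$. By Lemma 8, the set $J\cup J'$ is conditionally independent of $(\theta,y_t)$. So in the reference process, $\pi_t$ is the posterior of $\theta$ given the past transcript and the learner's randomization. Each factor in (8) is positive and affine on the cube, hence log-concave. Thus the covariance $\Sigma_t$ of $\pi_t$ satisfies $\Sigma_t\preceq I$, and (5) applies to $\pi_t$.

**Step 4: the reference process reveals little.** By (8),
$$\bar\theta_{t+1}-\bar\theta_t=\frac{y_t\Sigma_t\alpha_t}{1+y_tq_t},$$
which has norm at most $2|\alpha_t|$. By (6), $|\alpha_t|^2\le36\gamma^2\ell^2/(k^2nr)$. The posterior means form a martingale starting at zero. Hence for $t\le T$,
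$$\mathbb E|\bar\theta_t|^2\le\frac{144\gamma^2\ell^2T}{k^2nr}=1152\gamma^2D\,\frac\Lambda{k^3r}\le\frac D8.$$
It follows that
$$\mathbb E|\theta-\bar\theta_t|^2\ge D/8.\tag{9}$$

**Step 5: the actual environment.** This environment computes $\bar\theta_t$ from the transcript by the same recursion (8). Before round $t$, it calls $h\in H_i$ *deleted* for that round if $\langle h,\theta-\bar\theta_t\rangle>1$. It uses the utility (7), but with each maximum $c_i$ taken over undeleted documents only. An empty maximum is $-\infty$. The utility is still concave and $\gamma$-Lipschitz, and the candidate set shown to the learner is unchanged.

Suppose that none of the active documents of Step 3 is deleted. Then for every choice of $J$ and signs, the utility has its reference values at both rankers, and the reference examined set still satisfies (2). In this case the environment generates feedback as in Step 3. Otherwise it draws $y_t$ by (1), and reveals the vectors $e_{j_i}$ and the undeleted maximizers at both rankers. Both cases satisfy (1) and (2).

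The two processes can be coupled until an active document is deleted. In the reference process, (5) shows that each active document is deleted with conditional probability at most $e^{-\ell^2/2}=T^{-4}$. So the two joint laws of $\theta$ and the transcript are within total variation $2nT^{-3}\le T^{-2}$.

**Step 6: regret.** With or without deletions, $F_{j,b}(z)\ge-bz_j$ for all $z$. After deletions, equality holds at $z^*=w^*-a\bar\theta_t$. Indeed, the first branch there is at most $a-3a=-2a$. The second branch equals $-bz^*_j\ge-2a$, because $|z^*_j|\le2a$.

Given $\theta$ and the past, the rankers are independent of the current $J$ and signs. Averaging over $J$ and the signs shows that the expected regret against $w^*$ in the actual environment is at least $\mathbb EZ$, where
$$Z=\frac\gamma{2k\sqrt n}\sum_{t=1}^T\langle\theta-\bar\theta_t,\ 2w^*-w_t-w'_t\rangle.$$
In the reference process, $\theta-\bar\theta_t$ has conditional mean zero given the past and the rankers. There, (9) gives
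$$\mathbb EZ=\frac{\gamma a}{k\sqrt n}\sum_{t=1}^T\mathbb E|\theta-\bar\theta_t|^2\ge\frac{\gamma T}{8\sqrt k}.$$
Since $|Z|\le4\gamma T/\sqrt k$ always, Step 5 gives $\mathbb EZ\ge\gamma T/(16\sqrt k)$ in the actual environment for large $T$. Some fixed $\theta$ therefore yields $R(T)\ge cT(r/\Lambda)^{1/6}$. Substituting $r$ and $\Lambda$ proves the theorem. ∎

*Proof of Theorem 1.* Theorem 7 gives all the upper bounds. Theorem 9 gives the lower bounds in (a) and (b), and in (c) for $s\le T^2$. Theorem 10 gives the lower bound in (c) for $s\ge T^2$. ∎

## 5 Conclusion

Document spaces remove the feature dimension from the regret, even when they arrive after the duel and depend on it. Their main use is to tell the learner where to explore next. Under exogenous examination they also reduce variance, which gives the rate $m^{1/2}T^{3/4}$ that Wang et al. sought. Under endogenous examination the optimal exponent is $5/6$ for polynomially many candidates, and it rises to $7/8$ for unrestricted candidates.

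Our endogenous lower bounds use worst-case examination rules that depend on both the rankers and the outcome, so a specific click model may allow lower regret. Identifying such models is a natural next step. We also leave open whether Theorem 10 holds for i.i.d. utilities, and whether the same rates hold on parameter sets other than the ball.
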